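# Optimal Times Square sampling: the least variance of a free energy calculation

Claude

*Autonomous unpublished manuscript*

## Abstract

A free energy calculation requires three choices: which distributions to simulate, how to move among them, and how to turn the trajectories into an estimate. Here we optimize all three together, for overdamped Langevin dynamics in any dimension. In the statistical model under which MBAR is optimal for independent samples, we prove that the least asymptotic mean-squared error obtainable from simulation time $t$ is $2W_1^2/t$, where $W_1$ is the Wasserstein-1 distance between the end states. The lower bound allows arbitrary biasing forces, nonequilibrium driving, feedback, cloning, and any estimator. Times Square sampling attains it, using a rung density computed on the fly from static averages. For a prescribed family of intermediate distributions, the same rule matches or improves on every equilibrium method. We also construct discrete systems of size $L$ on which Times Square sampling has variance $O(L^2)$, whereas every schedule planned in advance has variance exponential in $L$, however the recorded energies are analyzed.

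## Introduction

A basic question about free energy calculations is how small their error can be made with a given amount of simulation. Practitioners choose among fixed-state sampling, replica exchange, expanded ensembles, nonequilibrium switching, and population methods. Each choice leaves a further choice of intermediate states and estimator. Without a limit that applies to all these methods, one cannot tell how much remains to be gained by inventing another.

Building on work of Tan [2], Predescu et al. [1] introduced Times Square sampling (TSS), in which the running estimates decide which intermediate state, or *rung*, is simulated next. They proved that TSS can have lower variance than the maximum-likelihood estimator MBAR [3,4]. That comparison is not made at equal cost. In their two-rung example, with parameter $p\in(0,1)$, an update preceded by $\nu$ sampler steps has asymptotic variance $4p(1+p^\nu)/(1-p^\nu)$. After multiplication by $\nu$, this exceeds the MBAR value $4p/(1-p)$. They also left open the optimal division of effort among the rungs.

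Earlier optimality results each concern a restricted class of methods. For independent samples, the best estimator is known [3–5], as are the best path for thermodynamic integration [6] and worst-case bounds for annealing with and without adaptivity [7]. For correlated samples, allocations are usually derived from diffusion along a path [8–10]. This leads to the Wasserstein-2 distance [11], which also appears in complexity bounds for annealed importance sampling [12]. Rosta and Hummer [13] computed the error of simulated tempering in a two-state model, and Martinsson et al. [14] gave a large-deviation argument for frequent rung moves. The closest work is that of Chak et al. [15], who minimize the variance of one reweighting estimator over static biasing potentials, explicitly in one dimension and numerically in higher dimensions.

Here we determine the optimum over samplers and estimators together. No protocol has variance per unit time below $2W_1^2$ (Theorem 1), and a single version of TSS, not tuned to the system, attains this value (Theorem 2). Along the way we identify the optimal rung density for any finite family and show how to learn it. We then prove that on-the-fly information can be worth an exponential factor at equal cost (Theorem 3).

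Several of our tools are classical. The lower bounds use the van Trees inequality [16], and the efficiency of time averages is familiar from inference for ergodic diffusions [17]. The allocation problem is an instance of Elfving's optimal design problem [18]. Its continuum form is the mass optimization problem that Bouchitté and Buttazzo [19] linked to optimal transport. We handle Markovian noise with the Poisson equation, as in [20].

Section 1 defines the model and states the lower bounds. Section 2 shows that TSS attains them, and Section 3 gives examples. Complete proofs are in the Supplementary Materials.

## 1. Mathematical background and limits on the variance

Unless stated otherwise, the state space $\mathcal S$ is a flat torus of arbitrary dimension. The Hamiltonians are smooth functions

$$H_k=U+u_k,\qquad k\in[K]=\{1,\dots,K\},$$

with Gibbs densities $\rho_k=e^{-H_k}/Z_k^\star$, expectations $\mathbb E_k$, and inner products $\langle f,g\rangle_k=\mathbb E_k[fg]$. Two rungs $A$ and $B$, with $\rho_A\ne\rho_B$, are the end states. The quantity to be estimated is

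$$\Delta(U)=\log(Z_A^\star/Z_B^\star).$$

A *rung density* is a probability vector $\gamma$ on $[K]$, possibly with zero entries. We write

$$\rho_\gamma=\sum_k\gamma_k\rho_k,\qquad c(f)=\mathbb E_Bf-\mathbb E_Af,\qquad \mathcal E_k(f)=\mathbb E_k|\nabla f|^2,\qquad \mathcal E_\gamma=\sum_k\gamma_k\mathcal E_k .$$

Note that $c(f)$ is the derivative of $\Delta(U+\theta f)$ at $\theta=0$.

### 1.1 Protocols and their risk

A method that could use $U$ freely could compute $\Delta$ by quadrature, so a lower bound requires a statistical model. We adopt that of Kong et al. [3]: the functions $u_k$ are known, and the common term $U$ enters only through the sampler. This covers methods that run unchanged when one function is added to all the Hamiltonians.

For each budget $t>0$, a *protocol* specifies a number $R$ of replicas, paths $X^r_s\in\mathcal S$ for $0\le s\le t/R$, and an estimate $\hat\Delta$. It learns about $U$ by observing

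$$dY^r_s=-\nabla U(X^r_s)\,ds+\sqrt2\,d\mathcal B^r_s,\qquad r=1,\dots,R, \tag{1}$$

where the $\mathcal B^r$ are independent Brownian motions. The paths may be any progressively measurable functionals of $Y$ and an independent random seed. The estimate may be any measurable function of the same data. These functionals do not involve $U$.

A replica satisfying $dX_s=dY_s+b_s\,ds$ performs Langevin dynamics in $U$ with an added force $b_s$. The choice $b_s=-\nabla u_k(X_s)$ simulates rung $k$, but $b_s$ may depend on the whole past of all replicas. Paths may also jump, so swaps, restarts, and cloning are included. The estimator sees every coordinate at every instant.

We measure performance by the local asymptotic risk

$$\mathcal R(U)=\sup_{f\in C^\infty}\ \limsup_{t\to\infty}\ \sup_{|\theta|\le t^{-1/2}} t\,\mathbb E_{U+\theta f}\big[(\hat\Delta-\Delta(U+\theta f))^2\big]. \tag{2}$$

This is the variance per unit time, made locally uniform in $U$ to exclude estimates that simply guess the answer.

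Let $\nu_t(\phi)=t^{-1}\sum_r\int_0^{t/R}\phi(X^r_s)\,ds$. A protocol *samples with rung density $\gamma$* at $U$ if $\nu_t(\phi)\to\int\phi\rho_\gamma$ in probability for every continuous $\phi$. Ergodic fixed-rung, replica exchange, and tempering simulations have this property. More generally, it is an *equilibrium protocol* at $U$ if $(\nu_t(\phi)-\max_k\mathbb E_k\phi)^+\to0$ in probability for every continuous $\phi$. This allows allocations that are random or never settle.

### 1.2 Lower bounds

The bounds involve three quantities:

$$V(\gamma)=2\sup_f\{2c(f)-\mathcal E_\gamma(f)\}=2\sup_f\frac{c(f)^2}{\mathcal E_\gamma(f)}, \tag{3}$$

$$D=\sup\{c(f):\ \mathcal E_k(f)\le1\text{ for all }k\in[K]\},\qquad W_1=\sup\{c(f):\ |\nabla f|\le1\}. \tag{4}$$

The suprema may be taken over nonconstant smooth functions or, equivalently, over nonconstant functions in the Sobolev space $H^1$. By Kantorovich duality, $W_1$ is the Wasserstein-1 distance between $\rho_A$ and $\rho_B$. The definitions give $V(\gamma)\ge2D^2\ge2W_1^2$.

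**Theorem 1.** For every smooth $U$:

I. Every protocol has $\mathcal R(U)\ge2W_1^2$.

II. Every equilibrium protocol has $\mathcal R(U)\ge2D^2$.

III. Every protocol that samples with rung density $\gamma$ has $\mathcal R(U)\ge V(\gamma)$.

## 2. Attaining the limits on the fly

Section 2.1 computes the mean-squared error of TSS, and Section 2.2 optimizes the rung density. Section 2.3 combines the two.

### 2.1 The variance of TSS

Let $\psi:\mathcal S\to\mathbb R^d$ be a bounded vector of observables, and let $\mathcal M$ be the closed convex hull of its range. Let $\gamma(\cdot)$ map $\mathcal M^K$ to rung densities, and let $T_k$ be a Markov kernel preserving $\rho_k$. The following is the basic algorithm of [1], with visit control switched off.

*Algorithm 1*

0) Choose $X^0\in\mathcal S$, $Z^0_k>0$, and $\xi^0_k\in Z^0_k\mathcal M$.

1) At iteration $n\ge0$, set $\mu^n_k=\xi^n_k/Z^n_k$ and $\gamma^n=\gamma(\mu^n)$. Draw a rung $k$ with probability proportional to $\gamma^n_ke^{-u_k(X^n)}/Z^n_k$, and draw $X^{n+1}$ from $T_k(X^n,\cdot)$.

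2) For every rung $k$, compute

$$R_k=\frac{e^{-u_k(X^{n+1})}}{\sum_\ell\gamma^n_\ell e^{-u_\ell(X^{n+1})}/Z^n_\ell},\qquad Z^{n+1}_k=Z^n_k+\frac{R_k-Z^n_k}{n+1},\qquad \xi^{n+1}_k=\xi^n_k+\frac{R_k\psi(X^{n+1})-\xi^n_k}{n+1},$$

and return to step 1.

The estimate is $\hat\Delta^n=\log(Z^n_A/Z^n_B)$. The next result holds on any measurable state space.

**Proposition 1.** Suppose that $|u_k-u_\ell|\le b$, that $\gamma(\cdot)$ is Lipschitz, and that each $T_k$ is reversible for $\rho_k$. Suppose also that, for some $\kappa>0$,

$$|T_k(x,E)-T_\ell(y,E)|\le1-\kappa\quad\text{for all }k,\ell,x,y\text{ and measurable }E. \tag{5}$$

Put $\mu^\star_k=\mathbb E_k\psi$ and $\gamma^\star=\gamma(\mu^\star)$. Then for $n\ge2$,

$$\big|\,n\,\mathbb E(\hat\Delta^n-\Delta)^2-v(\gamma^\star)\big|\le C\,n^{-1/2}\log n,$$

where

$$v(\gamma)=2\sup_{f\text{ bounded}}\Big\{2c(f)-\sum_k\gamma_k\langle f,(I-T_k)f\rangle_k\Big\}-\chi(\gamma),\qquad \chi(\gamma)=\int\frac{(\rho_B-\rho_A)^2}{\rho_\gamma}. \tag{6}$$

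The constant $C$ depends only on $K,d,b,\kappa,\sup|\psi|$, and the Lipschitz constant.

Now let $T_k=e^{h\mathcal L_k}$, with $\mathcal L_k=\nabla^2-\nabla H_k\cdot\nabla$, be Langevin dynamics run for time $h$. Then $\lfloor t/h\rfloor$ iterations of Algorithm 1 form a protocol with budget $t$.

**Proposition 2.** For these kernels, with $G=\max_{k,\ell}\sup|\nabla(u_k-u_\ell)|$,

$$h\,v(\gamma)\le\big(1+hG^2/4\big)V(\gamma)+h\chi(\gamma).$$

Together with Theorem 1.III, this gives the comparison at equal cost. As rung moves become frequent, TSS is at least as accurate as any analysis of any simulation with the same rung density. The reason is that the form $\mathcal E_\gamma$ governs both the Fisher information in (1) and the fluctuations of the tempering trajectory.

### 2.2 The optimal rung density

Let $\varphi_\gamma$ be the solution, unique up to a constant, of

$$-\nabla\cdot(\rho_\gamma\nabla\varphi_\gamma)=\rho_B-\rho_A. \tag{7}$$

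It attains the supremum in (3), so $V(\gamma)=2c(\varphi_\gamma)=2\mathcal E_\gamma(\varphi_\gamma)$.

**Proposition 3.** The function $V$ is convex, and $\min_\gamma V(\gamma)=2D^2$. A rung density $\gamma$ is optimal if and only if $\mathcal E_k(\varphi_\gamma)\le\mathcal E_\gamma(\varphi_\gamma)$ for every $k$.

Although $V$ accounts for all time correlations, formula (3) contains only static averages, which TSS can estimate as it runs. Let $f_1,f_2,\dots$ be the nonconstant real Fourier modes. For $J\ge1$, let $\psi$ consist of the functions $f_i$ and $\nabla f_i\cdot\nabla f_j$ with $i,j\le J$. An estimate $\mu$ then supplies a vector $\mathbf c$ approximating $(c(f_i))_i$ and positive semidefinite matrices $\mathbf A_k$ approximating $(\mathbb E_k[\nabla f_i\cdot\nabla f_j])_{ij}$. Our allocation rule is the convex program

$$\gamma^{(J)}(\mu)=\arg\min_\gamma\Big\{2\,\mathbf c^\top\Big(\sum_k\gamma_k\mathbf A_k+J^{-1}I\Big)^{-1}\mathbf c+J^{-1}|\gamma|^2\Big\}. \tag{8}$$

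### 2.3 Combining sampling, allocation, and estimation

Call an infinite sequence $u_1,u_2,\dots$, containing $u_A$ and $u_B$, *complete* if every integrable $\phi$ with $\int\phi\,e^{-u_k}\ge0$ for all $k$ is nonnegative almost everywhere. For example, let the additional $e^{-u_k}$ be the periodic Gaussians with centers in a countable dense set and widths $1,\frac12,\frac13,\dots$. These are umbrella restraints, and they form a complete sequence because Gaussian smoothing converges in $L^1$.

**Theorem 2.** Run Algorithm 1 with Langevin kernels and the rule (8).

I. For any finite family, there are choices $J(t)$ and $h(t)$, independent of $U$, such that $\mathcal R(U)\le2D^2$ for every smooth $U$. No equilibrium protocol for this family has smaller risk.

II. For any complete sequence, there are choices $K(t)$, $J(t)$, and $h(t)$, independent of $U$, such that the algorithm on the first $K(t)$ rungs has

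$$\mathcal R(U)=2\,W_1(\rho_A,\rho_B)^2$$

for every smooth $U$. No protocol has smaller risk.

## 3. Examples

### 3.1 The Gaussian model and thermodynamic length

For $H_\lambda(x)=(x-\lambda)^2/2$ with $\lambda\in[0,L]$, Predescu et al. found that many sampler steps between updates reduce the variance per update from order $L^2$ to order $L$. No such reduction is possible per unit of Langevin time. The state space here is $\mathbb R$, but the proof of Theorem 1.I applies with $f(x)=x$ and gives $\mathcal R\ge2L^2$. For the flat density on $[0,L]$,

$$c(f)=\int_0^L\mathbb E_\lambda f'\,d\lambda\le L\,\mathcal E_\gamma(f)^{1/2},$$

so $V(\gamma)=2L^2=2W_1^2$. In this model, one line of rungs already meets the bound for all protocols.

In general, the limit lies below the one suggested by thermodynamic length. Optimally allocated thermodynamic integration has variance $2\ell^2$ per unit time, where $\ell$ is the length of the path in the friction metric [9,10], and $\ell\ge W_2$ [11]. If the end states are close to $\delta_x$ and $(1-p)\delta_x+p\delta_y$, then $W_2^2/W_1^2$ is close to $1/p$. The gain over thermodynamic integration along the best path is therefore unbounded.

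### 3.2 The value of on-the-fly information

We now take a finite state space, and count the budget $t$ in (2) in kernel steps. A protocol is *planned* if the following are fixed in advance, possibly at random:

- the rung used at each step;
- the starting point of each step, which is either a prescribed state or the output of a prescribed earlier step.

Its estimate may be any function of the plan and of the energy differences at all outputs. This includes fixed-rung sampling and forward or reverse switching with any schedule, followed even by exact maximum-likelihood analysis of the energy record.

**Theorem 3.** For every even $L\ge4$, there is a system with two rungs, $4L+2$ states, and ergodic reversible kernels such that, at $U=0$:

I. Algorithm 1 with $\gamma=(\frac12,\frac12)$ has $\mathcal R\le128\,L(L+1)$.

II. Every planned protocol has $\mathcal R\ge(3/2)^L/\big(20(L+1)^2\big)$.

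Both sides use the same kernels and observe only energy differences. TSS wins because it reads each energy before choosing the next rung.

### 3.3 Concluding remarks

Our results are asymptotic and give no useful bound on the initial transient. The general construction in Theorem 2 may need a number of rungs and test functions exponential in the dimension. For a fixed rung density, Proposition 2 has no explicit dependence on the dimension. The exact constants are specific to overdamped dynamics. Methods that evaluate $U$ or its gradient in the estimator, such as learned maps and force-based control variates, lie outside the model. Theorem 1 shows that information of this kind is necessary to improve on $2W_1^2$ with these dynamics.

# Supplementary Materials

## S1. Proof of the lower bounds

**Lemma 1.** Fix $U$ and $f$. Suppose that the data of a protocol under $U+\theta f$ have a density that is continuously differentiable in $\theta$, with a score of mean zero and variance $I_t(\theta)$. If $I>0$ and

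$$\limsup_{t\to\infty}\ \sup_{|\theta|\le a/\sqrt t}I_t(\theta)/t\le I\qquad\text{for every }a>0,$$

then $\mathcal R(U)\ge c(f)^2/I$.

**Proof.** Write $\Delta_\theta=\Delta(U+\theta f)$. For a continuously differentiable prior density $q$ on an interval, vanishing at the endpoints, the van Trees inequality [16] states that

$$\int\mathbb E_\theta(\hat\Delta-\Delta_\theta)^2q\,d\theta\ \ge\ \frac{\big(\int\Delta'_\theta\,q\,d\theta\big)^2}{\int I_t\,q\,d\theta+\int q'^2/q\,d\theta}.$$

Take $q\propto\cos^2(\pi\theta\sqrt t/(2a))$ on $|\theta|\le a/\sqrt t$, for which $\int q'^2/q=\pi^2t/a^2$. The derivative $\Delta'_\theta$ is continuous and equals $c(f)$ at zero. Using the direction $af$ in (2) gives $\mathcal R(U)\ge c(f)^2/(I+\pi^2/a^2)$. Let $a\to\infty$. □

**Proof of Theorem 1.** The law $\mathbb P_U$ of (1) is obtained by Girsanov's theorem from the law under which the $Y^r/\sqrt2$ are independent Brownian motions. All drifts are bounded. For smooth nonconstant $f$,

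$$\frac{d\mathbb P_{U+\theta f}}{d\mathbb P_U}=e^{-\theta S-\theta^2Q/2},\qquad S=\frac1{\sqrt2}\sum_r\int_0^{t/R}\nabla f(X^r_s)\cdot d\mathcal B^r_s,\qquad Q=\frac t2\,\nu_t(|\nabla f|^2).$$

Under $\mathbb P_{U+\theta f}$, the score $-S-\theta Q$ is the terminal value of a martingale with quadratic variation $Q$. Hence

$$I_t(\theta)=\frac t2\,\mathbb E_{U+\theta f}\,\nu_t(|\nabla f|^2).$$

If $|\nabla f|\le1$, then $I_t\le t/2$, and Lemma 1 gives $\mathcal R\ge2c(f)^2$. This proves I.

Since $e^{-2\theta S-2\theta^2Q}$ has mean one,

$$\mathbb E_U\big(d\mathbb P_{U+\theta f}/d\mathbb P_U\big)^2\le\exp\big(\theta^2t\sup|\nabla f|^2/2\big). \tag{9}$$

The right side is bounded for $|\theta|\le a/\sqrt t$. By Cauchy–Schwarz, uniformly bounded variables that tend to zero in $\mathbb P_U$-probability have expectations tending to zero uniformly over these $\theta$. Lemma 1 therefore applies with $I=\frac12\max_k\mathcal E_k(f)$ in case II, and with $I=\frac12\mathcal E_\gamma(f)$ in case III. Taking the supremum over $f$ finishes the proof. □

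## S2. Variance calculations for TSS

### S2.1 Proof of Proposition 1

All constants below depend only on the quantities listed in the proposition.

*Change of coordinates.* The recursion for $\mu$ commutes with affine changes of $\psi$, so we may assume $1\le\psi_i\le2$. Put $\psi_0=1$, $\mu^\star_{k0}=1$, and $\xi_{k0}=Z_k$. For each of the $d'=K(d+1)$ indices $\alpha=(k,i)$, define

$$z_\alpha=\frac{\xi_{ki}}{Z^\star_k\mu^\star_{ki}},\qquad \varrho_\alpha=\frac{\rho_k\psi_i}{\mu^\star_{ki}}.$$

The $\varrho_\alpha$ are probability densities whose mutual ratios are at most $\Lambda=4e^{2b}$.

Extend $\gamma(\cdot)$ beyond $\mathcal M^K$ by nearest-point projection. Since $\mu_{ki}=\mu^\star_{ki}z_{ki}/z_{k0}$, we may regard $\gamma$ as a function of $z$. Set

$$a(z)=\Big(\sum_k\frac{\gamma_k(z)}{z_{k0}}\Big)^{-1},\qquad w_k(z)=\frac{a(z)\gamma_k(z)}{z_{k0}},\qquad q_\alpha(z,x)=\frac{\varrho_\alpha(x)}{\rho_{w(z)}(x)}.$$

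Algorithm 1 becomes

$$X^{n+1}\sim P_{z^n}(X^n,\cdot),\qquad z^{n+1}=z^n+\frac{a(z^n)q(z^n,X^{n+1})-z^n}{n+1}, \tag{10}$$

where

$$P_z(x,\cdot)=\sum_k\frac{w_k(z)\rho_k(x)}{\rho_{w(z)}(x)}\,T_k(x,\cdot).$$

The kernel $P_z$ is reversible for $\rho_{w(z)}$, under which each $q_\alpha$ has mean one. By (5), $P_z$ contracts oscillations and total variation distances by the factor $1-\kappa$. The first gain in (10) equals one. Thus, for $n\ge1$, $z^n$ lies in the convex cone of positive vectors whose coordinate ratios are at most $\Lambda$.

*A normalization with a global contraction rate.* Choose $p\ge1$ with $(d')^{-1/p}\ge3/4$, and let

$$m(z)=\Big(\frac1{d'}\sum_\alpha z_\alpha^{-p}\Big)^{-1/p},\qquad E(z)=\frac{z-\bar z\,\mathbf 1}{m(z)},$$

where $\bar z$ is the arithmetic mean of the coordinates. Write $\zeta^n=z^n/m(z^n)$ and $e^n=E(z^n)$.

For $n\ge1$, the $\zeta^n$ stay in a fixed compact subset of the positive orthant. On this set $a$, $w$, $q$, and $P$ are Lipschitz in $\zeta$, uniformly in $x$, with kernels compared in total variation. The function $a$ is homogeneous of degree one, while $w,q,P,E$ are homogeneous of degree zero. Also $|\zeta^{n+1}-\zeta^n|=O(1/n)$. Because $m(\zeta^n)=1$ lies between the smallest and largest coordinates, $|\zeta^n-\mathbf 1|=O(|e^n|)$.

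The Jacobian $E'$ satisfies $E'(\zeta)\zeta=0$ and, when $m(\zeta)=1$,

$$a(\zeta)E'(\zeta)\mathbf 1=-\beta(\zeta)E(\zeta),\qquad \beta(\zeta)=\frac{a(\zeta)}{d'}\sum_\alpha\zeta_\alpha^{-p-1}.$$

The power mean inequality gives $\sum_\alpha\zeta_\alpha^{-p-1}\ge d'$. Moreover, $a(\zeta)\ge\min_\alpha\zeta_\alpha\ge(d')^{-1/p}$ and $\beta(\mathbf 1)=1$. Consequently $\beta_n=\beta(\zeta^n)$ satisfies

$$3/4\le\beta_n\le C,\qquad \beta_n=1+O(|e^n|).$$

Taylor expansion of (10) now gives

$$e^{n+1}=e^n+\frac{-\beta_ne^n+\Phi(\zeta^n,X^{n+1})}{n+1}+O(n^{-2}),$$

where $\Phi(\zeta,x)=a(\zeta)E'(\zeta)(q(\zeta,x)-\mathbf 1)$. This function is bounded, Lipschitz in $\zeta$, and centered under $\rho_{w(\zeta)}$.

*The Markovian noise.* The function $\hat\Phi_\zeta=\sum_{i\ge0}P_\zeta^i\Phi(\zeta,\cdot)$ is uniformly bounded. It is also Lipschitz in $\zeta$. Indeed,

$$(I-P_\zeta)(\hat\Phi_\zeta-\hat\Phi_{\zeta'})=\Phi(\zeta,\cdot)-\Phi(\zeta',\cdot)+(P_\zeta-P_{\zeta'})\hat\Phi_{\zeta'},$$

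so the difference has oscillation $O(|\zeta-\zeta'|)$. Its mean under $\rho_{w(\zeta)}$ is of the same order, because each $\hat\Phi_\zeta$ is centered under its own invariant law.

Put $\phi^n=P_{\zeta^n}\hat\Phi_{\zeta^n}(X^n)$ and $M^{n+1}=\hat\Phi_{\zeta^n}(X^{n+1})-\phi^n$. The $M^n$ are bounded martingale differences, and

$$\Phi(\zeta^n,X^{n+1})=M^{n+1}+\phi^n-\phi^{n+1}+O(1/n).$$

The bounded variable $\tilde e^n=e^n+\phi^n/n$ therefore obeys

$$\tilde e^{n+1}=\Big(1-\frac{\beta_n}{n+1}\Big)\tilde e^n+\frac{M^{n+1}}{n+1}+O(n^{-2}). \tag{11}$$

*Moments.* Let $s_n=\mathbb E|\tilde e^n|^4$. On expanding the fourth power in (11), the term linear in $M^{n+1}$ has mean zero. For all $n$ beyond a constant,

$$s_{n+1}\le\Big(1-\frac5{2n}\Big)s_n+\frac{C\sqrt{s_n}}{n^2}+\frac C{n^4}\le\Big(1-\frac9{4n}\Big)s_n+\frac{C'}{n^3}.$$

Since $9/4>2$, induction gives $s_n=O(n^{-2})$. Hence also $\mathbb E|e^n|^4=O(n^{-2})$.

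Multiplying (11) by $n+1$ gives

$$(n+1)\tilde e^{n+1}=n\tilde e^n+M^{n+1}+(1-\beta_n)\tilde e^n+O(1/n).$$

The last two terms have $L^2$ norm $O(1/n)$. Furthermore,

$$\hat\Delta^n-\Delta=\log(\zeta^n_{A0}/\zeta^n_{B0})=e^n_{A0}-e^n_{B0}+O(|e^n|^2).$$

Summing over $n$, we obtain

$$\Big\|\,n(\hat\Delta^n-\Delta)-\sum_{i=2}^n(M^i_{A0}-M^i_{B0})\Big\|_{L^2}=O(\log n). \tag{12}$$

*The variance.* Let $P=P_{\mathbf 1}$, whose invariant density is $\rho_{\gamma^\star}$. Put $g=(\rho_B-\rho_A)/\rho_{\gamma^\star}$ and $\hat g=\sum_{i\ge0}P^ig$. The conditional variance of $M^{i+1}_{A0}-M^{i+1}_{B0}$ equals

$$\big(P\hat g^2-(P\hat g)^2\big)(X^i)+O(|e^i|).$$

Let $\delta_i$ be the total variation distance between the law of $X^i$ and $\rho_{\gamma^\star}$. Then $\delta_{i+1}\le(1-\kappa)\delta_i+C\,\mathbb E|e^i|$, so $\delta_i=O(i^{-1/2})$. The martingale in (12) thus has variance $n\sigma^2+O(\sqrt n)$, where, in $L^2(\rho_{\gamma^\star})$,

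$$\sigma^2=\|\hat g\|^2-\|\hat g-g\|^2=2\langle g,\hat g\rangle-\|g\|^2.$$

By reversibility, $\langle g,\hat g\rangle=\sup_f\{2\langle g,f\rangle-\langle f,(I-P)f\rangle\}$. Finally,

$$\langle g,f\rangle=c(f),\qquad \langle f,(I-P)f\rangle=\sum_k\gamma^\star_k\langle f,(I-T_k)f\rangle_k,\qquad\|g\|^2=\chi(\gamma^\star).$$

So $\sigma^2=v(\gamma^\star)$, and (12) gives the stated bound. □

### S2.2 Proof of Proposition 2

Let $\varphi=\varphi_\gamma$, which is smooth, and let $g_k=-\mathcal L_k\varphi$. Since $\rho_k\mathcal L_k\varphi=\nabla\cdot(\rho_k\nabla\varphi)$, equation (7) reads

$$\sum_k\gamma_k\rho_kg_k=\rho_B-\rho_A. \tag{13}$$

In particular, $c(f)=\sum_k\gamma_k\langle f,g_k\rangle_k$. Each $g_k$ is centered under $\rho_k$. Expanding in eigenfunctions of $\mathcal L_k$ and using $(1-e^{-x})^{-1}\le1+1/x$, we find

$$2\langle f,g_k\rangle_k-\langle f,(I-T_k)f\rangle_k\le\langle g_k,(I-T_k)^{-1}g_k\rangle_k\le h^{-1}\mathcal E_k(\varphi)+\mathbb E_kg_k^2 .$$

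At a fixed $x$, give $k$ the probabilities $\gamma_k\rho_k(x)/\rho_\gamma(x)$. By (13), the mean of $g_k(x)$ is $(\rho_B-\rho_A)/\rho_\gamma$. Its values lie in an interval of length $G|\nabla\varphi|$, so its variance is at most $G^2|\nabla\varphi|^2/4$. Integration against $\rho_\gamma$ yields

$$\sum_k\gamma_k\mathbb E_kg_k^2\le\chi(\gamma)+\tfrac14G^2\mathcal E_\gamma(\varphi).$$

Substitute these bounds in (6) and use $V(\gamma)=2\mathcal E_\gamma(\varphi)$. □

## S3. Proof of optimality

### S3.1 Proof of Proposition 3

We allow $U$ to be merely continuous, which will be needed below. Convexity follows from (3), a supremum of affine functions of $\gamma$.

The form $\mathcal E_\gamma$ defines an invertible operator $\mathcal A_\gamma$ from $H^1/\mathbb R$ to its dual, and $V(\gamma)=2c(\mathcal A_\gamma^{-1}c)$. This operator is linear in $\gamma$. Both it and $c$ depend continuously on $U$ in the supremum norm. So $V$ is jointly continuous in $(U,\gamma)$, and it is differentiable in $\gamma$ near the simplex, with

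$$\partial_kV=-2\mathcal E_k(\varphi_\gamma).$$

The stated criterion is the first-order condition for minimizing a convex function on the simplex.

At a minimizer, $\varphi_\gamma/\mathcal E_\gamma(\varphi_\gamma)^{1/2}$ is therefore admissible in the definition of $D$. Its value under $c$ is $(V(\gamma)/2)^{1/2}$. This gives $2D^2\ge\min V$, and the reverse inequality was noted after (4). □

### S3.2 Proof of Theorem 2

Let $\mathcal U_j$ be the set of functions bounded by $j$ with Lipschitz constant at most $j$. It is compact in the supremum norm. We show that each of the three approximations is uniform on $\mathcal U_j$, as is the convergence of the algorithm.

*The number of rungs (part II only).* Let $D_K$ be the value of $D$ for the first $K$ rungs. It decreases with $K$ and is at least $W_1$. Choose maximizers of mean zero. They are bounded in $H^1$, so a subsequence converges weakly to some $f$. Then $c(f)=\lim D_K$, and lower semicontinuity gives $\mathcal E_k(f)\le1$ for every $k$. That is,

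$$\int(1-|\nabla f|^2)\,e^{-U}e^{-u_k}\ge0\qquad\text{for all }k.$$

Completeness implies $|\nabla f|\le1$ almost everywhere, so $D_K\downarrow W_1$. Both $D_K$ and $W_1$ are continuous in $U$. By Dini's theorem, the convergence is uniform on $\mathcal U_j$.

*The allocation rule.* Fix $K$. The objective in (8) is strongly convex in $\gamma$, and its $\gamma$-gradient is Lipschitz in $\mu\in\mathcal M^K$. Hence the minimizer $\gamma^{(J)}(\mu)$ is Lipschitz in $\mu$. At $\mu=\mu^\star$, the first term of the objective equals

$$V_J(\gamma)=2\sup_{a\in\mathbb R^J}\Big\{2c\Big(\sum_ia_if_i\Big)-\mathcal E_\gamma\Big(\sum_ia_if_i\Big)-\frac{|a|^2}J\Big\}.$$

Trigonometric polynomials are dense in $H^1$, so $V_J\uparrow V$. By Dini's theorem, the supremum $\varepsilon_J$ of $V-V_J$ over $U\in\mathcal U_j$ and all $\gamma$ tends to zero. Comparing with a minimizer of $V$ in (8) gives

$$V(\gamma^{(J)}(\mu^\star))\le2D_K^2+\varepsilon_J+1/J .$$

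*The interval between rung moves.* For fixed $K$, the quantities $G$, $V$, and $\chi$ are bounded over $U\in\mathcal U_j$ and all $\gamma$. Proposition 2 gives $hv(\gamma)\le V(\gamma)+O(h)$, uniformly over $\gamma$ and smooth $U\in\mathcal U_j$.

*Uniform ergodicity.* Fix $h$, and let $\Gamma$ bound every $|\nabla H_k|$ over $\mathcal U_j$. Let $p_h>0$ be the minimum of the heat kernel at time $h$, relative to normalized volume $|\cdot|$. Compare rung $k$ with the driftless diffusion, using the estimate (9) and Cauchy–Schwarz. This gives

$$T_k(x,E)\ge e^{-h\Gamma^2/2}(p_h|E|)^2.$$

Either $E$ or its complement has volume at least $1/2$. So (5) holds with $\kappa=e^{-h\Gamma^2/2}p_h^2/4$, and the constant in Proposition 1 is uniform over smooth $U\in\mathcal U_j$.

*Conclusion.* Let $\mathcal V(U)$ denote $2D^2$ in part I and $2W_1^2$ in part II. Choose $K_j$, $J_j$, and $h_j$, in that order, with $K_j=K$ in part I, so that

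$$h_j\,v\big(\gamma^{(J_j)}(\mu^\star)\big)\le\mathcal V(U)+1/j\qquad\text{for all smooth }U\in\mathcal U_j.$$

By Proposition 1, there are times $t_j\uparrow\infty$ such that this setting has $t\,\mathbb E(\hat\Delta-\Delta)^2\le\mathcal V(U)+2/j$ for all such $U$ and all $t\ge t_j$. Use the $j$th setting for budgets $t\in[t_j,t_{j+1})$. None of these choices involves $U$.

For fixed smooth $U$ and $f$, the potentials in (2) lie in $\mathcal U_j$ for all large $j$. Continuity of $\mathcal V$ gives $\mathcal R(U)\le\mathcal V(U)$. Theorem 1 supplies the remaining assertions. □

## S4. Proof of the exponential separation

### S4.1 The system

A state is a pair $(y,\sigma)$, with position $y\in\{0,\dots,2L\}$ and spin $\sigma=\pm1$. For $1\le j\le L$, *cell* $j$ is $C_j=\{2j-2,2j-1,2j\}$. Rung $A$ owns the odd cells, and rung $B$ owns the even cells.

Let $\epsilon=(2/3)^L/(L+1)$. Set $e^{-u_k(y,\sigma)}=1$ if $y$ lies in a cell owned by $k$, and $e^{-u_k(y,\sigma)}=\epsilon$ otherwise, with two exceptions:

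$$e^{-u_B(0,\sigma)}=1,\qquad e^{-u_B(2L,\sigma)}=2+\sigma.$$

The energy difference thus reveals the spin only at $y=2L$. At $U=0$, both partition functions are at most $4L+4$.

For each rung $k$, partition the states into blocks. There is one block $C_j\times\{\sigma\}$ for each spin and each owned cell with $j\ge2$. All remaining states form the *home block*. With probability $\epsilon$, the kernel $T_k$ makes a *global move*, which is an independent draw from $\rho_k$. Otherwise it draws from $\rho_k$ conditioned on the current block, which we call a *cell move* or a *home move* accordingly. These kernels are reversible, and they satisfy (5) uniformly for $U$ near zero.

### S4.2 Proof of Theorem 3

*Part I.* Consider the $2L-1$ sets $C_1\times\{\pm1\}$ and $C_j\times\{\sigma\}$ for $j\ge2$. Let $\omega_1,\omega_2,\dots$ be the oscillations of $f$ on them. The sets cover the state space and are connected through their intersections, so

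$$c(f)^2\le\Big(\sum_i\omega_i\Big)^2\le2L\sum_i\omega_i^2 .$$

Each set lies in its own block of the rung $k$ that owns it, and its points have $\rho_k$-probability at least $1/(4L+4)$. That block contributes at least $(1-\epsilon)\omega_i^2/(8L+8)$ to $\langle f,(I-T_k)f\rangle_k$. Since $\epsilon\le1/2$,

$$\frac12\sum_k\langle f,(I-T_k)f\rangle_k\ge\frac{\sum_i\omega_i^2}{32(L+1)}\ge\frac{c(f)^2}{64L(L+1)}.$$

By (6), $v\le128L(L+1)$. Proposition 1 and the continuity of $v$ in $U$ prove I.

*Part II.* Take $f=\sigma$, so that $U=\theta\sigma$. At $\theta=0$,

$$c(f)=2/Z_B^\star\ge1/(2L+2).$$

We bound the Fisher information for a fixed plan. The same bound then holds for a random plan.

A cell move keeps the spin. The law of its new position does not depend on $\theta$, and it depends on the spin only in $C_L$. A home move draws a position from a law free of $\theta$, and independently draws a new spin with probabilities proportional to $e^{-\theta\sigma}$. It lands at $y>2$ with probability at most $L\epsilon$.

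We may therefore generate the process as follows. When a home move lands at $y\le2$, postpone drawing its spin until an output carrying that spin first has $y\ge2L-2$. Until then, the spin affects neither positions nor energy differences.

Record the type of every move, every position, and every spin actually drawn. This record determines the energy differences. Its likelihood depends on $\theta$ only through one factor for each global move and one for each home spin drawn. Each such factor has a conditionally centered score with conditional variance at most one. Thus

$$I_t(\theta)\le t\epsilon+tL\epsilon+\sum_{i=1}^t\mathbb P_\theta(F_i).$$

Here $F_i$ is the event that output $i$ has $y\ge2L-2$ and descends, through cell moves only, from a home move that landed at $y\le2$.

The plan fixes the ancestral line of step $i$ and the rungs used along it. On $F_i$, the final stretch of this line makes moves in each of $C_2,\dots,C_{L-1}$, whose owners alternate. So the line has at least $L-3$ changes of rung, and each of the last $L-3$ occurs between two cell moves.

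These changes occur at predetermined steps. At each one, the preceding step must be a cell move that lands in a cell owned by the other rung. It must therefore avoid the middle of its own cell, and also the position $2L$. Given the past, this has probability at most $2/3$. It follows that $\mathbb P_\theta(F_i)\le(2/3)^{L-3}$, and

$$I_t(\theta)\le t\big[(2/3)^L+(2/3)^{L-3}\big]\le5t(2/3)^L .$$

Lemma 1, applied to the enlarged record, proves II. □
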